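\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\X{\mathcal X}
\newcommand\W{\mathcal W}
\newcommand\one{\mathbf 1}
\newcommand\Loss[1]{\$(\pi,#1,\ell)}

\begin{document}
\title{The Laplace Mechanism stays universally optimal\\ when several parties interact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curator who publishes one number under differential privacy need not know who will use it. For all priors and a broad class of monotone losses, Geometric noise is optimal for a count [Ghosh et al.\ \cite{GRS}] and Laplace noise is optimal for a real number [Fernandes et al.\ \cite{FMM}].

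We ask whether this remains true when $n$ parties each hold a number and may converse for as long as they like. We prove that one round of independent Laplace noise (Geometric, for counts) is \emph{exactly} optimal among all private interactive protocols, for any number of parties and any privacy budgets, whenever the observer's problem is monotone in each party's input. That covers monotone queries under convex losses and independent or affiliated priors, and inference about a parameter with monotone likelihood ratios. For a choice between two guesses our condition is also necessary, once the prior may be reweighted. Exact optimality over all protocols was previously known for parties holding one bit each.

The proof shows that every partly spent privacy budget has a best way of being finished, the same for all observers. The value of finishing in that way is convex in each party's likelihood, so no message can improve it.
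\end{abstract}

\section{Introduction}
\subsection{The known optimality results, and our question}

Ghosh, Roughgarden and Sundararajan \cite{GRS} proved that the Geometric mechanism is \emph{universally optimal} for a count. Whatever her prior, an observer whose loss grows with her error does as well from its output as from any equally private mechanism designed for her. Fernandes, McIver and Morgan \cite{FMM} proved the same of the Laplace mechanism for a number in $[0,1]$, provided the loss is Lipschitz. They left open whether that proviso is needed, and what happens in $\R^n$.

Points of $\R^n$ often arrive with a different owner for each coordinate. Two people want to know who is richer, or several hospitals want to estimate the prevalence of a disease. If the owners trust no curator, each can publish his own number with noise added. But they can also \emph{converse}. They might spend a little of their budgets to find the range that matters, and the rest on questions about that range. In other settings of local privacy, interaction of this kind can reduce the number of participants needed exponentially \cite{JMR}.

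Does universal optimality survive interaction? Kairouz, Oh and Viswanath \cite{KOV} showed that it does when every party holds one bit, and expected that non-interactive protocols would not remain optimal for larger inputs. Bits are special, because every private mechanism on a bit is a post-processing of randomised response. On three or more values that fails for both the Geometric and the Laplace mechanism. The linear-programming method of \cite{KOV} fails too, as we shall see in \S\ref{s:example}.

\textsc{In summary}: universal optimality was known for one party holding a number, and for many parties holding bits. \textbf{We prove it for many parties holding numbers, against every interactive protocol.} The case of one party removes the Lipschitz hypothesis from \cite{FMM}.

\section{Protocols, loss of utility\\ and optimality}
\subsection{Differential privacy without a curator}

There are $n$ parties. Party $i$ holds an input $x_i\in\X_i$ and has a budget $\eps_i>0$. In the \emph{discrete} case $\X_i=\{0,\dots,N_i\}$. In the \emph{continuous} case $\X_i$ is $[0,1]$ or $\R$.

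A \emph{protocol} runs in rounds $t=1,2,\dots$, with the parties speaking in turn. The speaker broadcasts a message from a standard Borel space. Its distribution depends measurably on his own input and on all earlier messages. Messages may be empty, so adaptive speaking orders and stopping rules are included, as are public coins. Private memory adds nothing: before each message, a party can resample his coins conditionally on his input and the history.

For a protocol $P$ we write $P(x)$ for the distribution of the whole transcript on inputs $x=(x_1,\dots,x_n)$. As in \cite{CABP,FMM}, privacy is measured against distance on the line.

\begin{definition}
$P$ is \emph{$\eps$-DP} if for all inputs $x,x'$ and all measurable sets $A$ of transcripts
\begin{equation}\label{e:dp}
P(x)(A)\le \exp\Big(\sum_i\eps_i|x_i-x_i'|\Big)\,P(x')(A).
\end{equation}
\end{definition}

Only the whole transcript is constrained. The budget need not be divided among the rounds in any way.

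\subsection{Prior knowledge and the observer}

The observer has a prior $\pi$ on states $z=(\theta,x)$. Here $\theta$, which may be absent, is a quantity that no party holds. She has a set $\W$ of guesses and a loss function $\ell(w,z)$, with each $\ell(w,\cdot)$ integrable under $\pi$. Her expected loss from $P$ is
\begin{equation}\label{e:loss}
\Loss{P}:=\inf_r\ \E\,\ell(r(T),z),\qquad z\sim\pi,\ T\sim P(x),
\end{equation}
where $r$ ranges over measurable strategies with finitely many values. Randomising $r$ gains nothing. For non-negative losses, monotone convergence shows that (\ref{e:loss}) agrees with the definition in \cite{FMM} wherever that applies.

Since (\ref{e:loss}) is an infimum over finite subsets of $\W$, \emph{we may assume that $\W$ is finite} when proving that one protocol loses no more than another.

\subsection{The Geometric and Laplace protocols}

In the \emph{Geometric protocol} $G$, each party $i$ publishes $x_i+J_i$, where the $J_i$ are independent and
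\[
\Pr(J_i=j)=\frac{1-\alpha_i}{1+\alpha_i}\,\alpha_i^{|j|},\qquad\alpha_i=e^{-\eps_i}.
\]
In the \emph{Laplace protocol} $L$, he adds noise of density $(\eps_i/2)e^{-\eps_i|y|}$ instead. Both protocols are $\eps$-DP, the first on discrete inputs. Truncating the outputs to $\X_i$ changes no expected loss, because all outputs at or beyond an endpoint have proportional likelihoods.

\subsection{Legal losses for several parties}

For one party, a loss is ``legal'' in \cite{GRS,FMM} if it has the form $m(|w-x|,x)$ with $m$ non-decreasing in its first argument. For guesses $w<w'$, the advantage $\ell(w,x)-\ell(w',x)$ of the larger guess then changes sign at most once, and upwards. We ask for that property in each input, whatever has been learnt separately about the other inputs.

For sets of reals, write $A<B$ if every point of $A$ is below every point of $B$. A signed measure $D$ on $\X_i$ is \emph{rising} if there are no Borel sets $A<B$ with $D(A)>0>D(B)$. Thus a vector is rising if no positive entry precedes a negative one. A \emph{weight} on $\X_j$ is a bounded measurable function $g_j:\X_j\to(0,\infty)$.

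\begin{definition}\label{d:legal}
The pair $(\pi,\ell)$ is \emph{party-wise legal} if for every $i$ and all weights $(g_j)_{j\ne i}$ there is a linear order on $\W$ such that
\[
D_{w,w'}(A):=\E\Big[\big(\ell(w,z)-\ell(w',z)\big)\,\one_{x_i\in A}\prod_{j\ne i}g_j(x_j)\Big]
\]
is rising whenever $w<w'$. The order may depend on $i$ and on the weights.
\end{definition}

The next lemma, proved in \S\ref{s:families}, gives the main examples.

\begin{lemma}\label{l:families}
$(\pi,\ell)$ is party-wise legal in each of these cases.
\begin{enumerate}[(a)]
\item \emph{Monotone queries.} The state is a real vector and $\pi$ is \emph{affiliated} \cite{MW}: with respect to some product of $\sigma$-finite measures it has a density $p$ with $p(z\vee z')\,p(z\wedge z')\ge p(z)\,p(z')$. Also $\W\subseteq\R$, and $\ell(w,z)-\ell(w',z)$ is non-decreasing in $z$ whenever $w<w'$.
\item \emph{A hidden parameter.} The parameter $\theta$ is real, with any prior. Given $\theta$ the inputs are independent, and their laws have monotone likelihood ratios:
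\[
p_{i,\theta}(A)\,p_{i,\theta'}(B)\ge p_{i,\theta'}(A)\,p_{i,\theta}(B)
\]
for $\theta<\theta'$ and $A<B$. Also $\W\subseteq\R$ and $\ell(w,z)=m(|w-\theta|,\theta)$, with $m$ non-decreasing in its first argument.
\item \emph{Multi-affine losses.} The inputs are independent, and $\ell(w,z)=h(x)+h_w(x)$ with each $h_w$ affine in each $x_i$ separately.
\item \emph{Bits.} Every $\X_i$ is $\{0,1\}$, and $\pi,\ell$ are arbitrary.
\end{enumerate}
\end{lemma}

Every independent prior is affiliated. Case (a) includes every convex function of $w-q(x)$ with $q$ non-decreasing, for example a sum, a maximum or a median. Reversing the direction of an input preserves Def.~\ref{d:legal}, since we can reverse the order on $\W$ too. So deciding whether $x_1>x_2$, under independent priors, is also covered.

Case (b) includes one-parameter exponential families in $x_i$, and location families with log-concave densities. With $n=1$ and $x_1=\theta$ it is the setting of \cite{GRS,FMM}. Case (c) includes choosing the party with the largest input under the loss $\max_ix_i-x_w$, and estimating any multilinear polynomial under squared error.

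\subsection{The product form of transcripts is not enough}\label{s:example}

The likelihood of a transcript is always a product $f_1(x_1)\cdots f_n(x_n)$. The proof for bits in \cite{KOV} uses nothing else about protocols: it shows that randomised response is best among all private channels whose columns are products. For counts that stronger statement is false.

Take three parties with inputs in $\{0,1,2\}$ and budgets $\ln2$. The truncated Geometric mechanism has columns $T_0/3$, $T_1/3$, $T_2/3$, where
\[
T_0=(2,1,\tfrac12),\quad T_1=(\tfrac12,1,\tfrac12),\quad T_2=(\tfrac12,1,2).
\]
The vector $U=T_0-T_1+T_2=(2,1,2)$ also satisfies the privacy constraints. For $y\in\{0,1,2\}^3$ write $T_y=T_{y_1}\otimes T_{y_2}\otimes T_{y_3}$, and call $y$ \emph{odd} if it contains an odd number of $1$'s. Expanding $U\otimes U\otimes U$ gives
\[
\sum_yT_y=U\otimes U\otimes U+2\sum_{y\ \rm odd}T_y .
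\]
So the terms on the right, divided by $27$, are the columns of an $\eps$-DP channel $G'$. All of them are products.

Let the inputs be independent with law $(\frac16,\frac23,\frac16)$. The observer estimates their sum $q$ under squared error, with guesses $3$ and $\frac72$. Guessing $\frac72$ instead of $3$ saves her $q-\frac{13}4$.

One party's Geometric outputs $0,1,2$ have probabilities $\frac{13}{36},\frac{10}{36},\frac{13}{36}$ and give posterior means $\frac{10}{13},1,\frac{16}{13}$. So under $G$ she saves $\frac{23}{52}$ on seeing $(2,2,2)$, she saves $\frac{11}{52}$ on each permutation of $(2,2,1)$, and otherwise she guesses $3$. The channel $G'$ drops the first of these outputs and doubles the other three. In units of $13^2/(36^3\cdot52)$ her expected savings are
\[
G:\ 13\cdot23+30\cdot11=629,\qquad G':\ 60\cdot11=660 .
\]
Thus $G'$ beats $G$ on a problem of type (a). A proof that no \emph{protocol} beats $G$ must use the fact that a transcript is built one message at a time.

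\subsection{Our result --- multi-party optimality}

\begin{theorem}\label{t:main}\textbf{(interaction does not help)}
Let $(\pi,\ell)$ be party-wise legal and let $P$ be any $\eps$-DP protocol. Then
\begin{align*}
\Loss{G}&\le\Loss{P}&&\text{in the discrete case,}\\
\Loss{L}&\le\Loss{P}&&\text{in the continuous case.}
\end{align*}
\end{theorem}

Neither the prior nor the loss need be continuous. A converse is given in Thm.~\ref{t:converse}, and a version for Gaussian and other log-concave noise in Thm.~\ref{t:noise}.

\section{An outline of the proof}

We measure a conversation in progress by the loss the observer would suffer if every party now spent the rest of his budget in one message.
\begin{enumerate}[(a)]
\item (\S\ref{s:frontiers}) Given limits on how well each pair of adjacent inputs may be distinguished, we build one channel that is best for all legal losses within those limits.
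\item (\S\ref{s:completion}) What a party has said so far is summarised by a likelihood $f$, and privacy imposes such limits on what he may say next. So there is a best \emph{completion} $\Gamma(f)$, which does not depend on the observer. If he has said nothing, it is the Geometric mechanism.
\item (\S\ref{s:potential}) Let $V(f_1,\dots,f_n)$ be the loss when everyone completes. Party $i$'s completion is best whatever the others announce. It follows that $V$ is convex in each $f_i$ separately.
\item (\S\ref{s:discrete}) A message changes only one $f_i$, and preserves it on average. So the expectation of $V$ cannot fall. This proves the discrete case.
\item (\S\ref{s:limit}) The continuous case follows by pixelating the inputs, as in \cite{FMM}.
\end{enumerate}

\section{Columns; frontiers; completions}
\subsection{Columns and their losses}

In this section there is one party, with inputs $k\in\{0,\dots,N\}$. A \emph{table} is a real array $c(w,k)$, thought of as a loss already multiplied by a prior. It is \emph{legal} if $\W$ can be ordered so that $c(w,\cdot)-c(w',\cdot)$ is rising whenever $w<w'$.

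A \emph{column} is a vector $f\in(0,\infty)^{N+1}$. A \emph{matrix} $K$ is a finite list of columns, and its \emph{total} is their sum. Their losses are
\[
Y(f):=\min_w\sum_kc(w,k)f(k),\qquad Y(K):=\sum_{g\in K}Y(g).
\]
A matrix with total $\one=(1,\dots,1)$ is a channel, and $Y(K)$ is its expected loss. We shall need other totals too.

\subsection{Frontiers}\label{s:frontiers}

A \emph{test} on $K$ accepts each column $g$ with some probability $\varphi_g$. Its \emph{mass} is the vector $R=\sum_g\varphi_g\,g$.

\begin{definition}
A \emph{frontier} for a column $f$ is a list $\beta=(\beta_1,\dots,\beta_N)$ of increasing concave bijections
\[
\beta_k:[0,f(k-1)]\to[0,f(k)].
\]
A matrix \emph{respects} $\beta$ if its total is $f$ and the mass $R$ of every test satisfies $R(k)\le\beta_k(R(k-1))$ for all $k$.
\end{definition}

Given $\beta$, define functions on $[0,f(0)]$ by
\[
S_0(u):=u,\qquad S_k:=\beta_k\circ S_{k-1}.
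\]
Each $S_k$ is an increasing concave bijection onto $[0,f(k)]$. It is therefore the integral of its right derivative $s_k$, which is positive and finite on $(0,f(0))$.

Let $\Gamma(\beta)$ be the matrix with a column $s(u)=(s_0(u),\dots,s_N(u))$ for each $u\in(0,f(0))$, sums over its columns being read as integrals. If the $\beta_k$ are piecewise linear then $s$ is piecewise constant. In that case we integrate over each piece and regard $\Gamma(\beta)$ as a finite matrix. This changes neither its loss nor the possible masses of tests.

Part (ii) of the next lemma is a form of Lehmann's comparison of experiments \cite{Leh}. Its proof follows Quah and Strulovici \cite{QS}.

\begin{lemma}\label{l:glue}
(i) $\Gamma(\beta)$ respects $\beta$, and each ratio $s_k(u)/s_{k-1}(u)$ is a slope of $\beta_k$.

(ii) If $K$ respects $\beta$, then $Y(\Gamma(\beta))\le Y(K)$ for every legal table.
\end{lemma}
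\begin{IEEEproof}
(i) The total is $f$ because $\int s_k=f(k)$, and the claim about ratios is the chain rule. In the variable $v=S_{k-1}(u)$, a test $\varphi$ has $R(k-1)=\int\varphi\,dv$ and $R(k)=\int\varphi\,\beta_k'\,dv$. Since $\beta_k'$ is non-increasing, the second integral is at most $\beta_k(\int\varphi\,dv)$.

(ii) Number the guesses $1,\dots,m$ in their legal order, and fix a best guess for each column of $K$. For $0\le w\le m$ let $R_w$ be the mass of the test ``the guess exceeds $w$'', and put $u_w(k):=S_k^{-1}(R_w(k))$. Then
\[
f(0)=u_0(k)\ge u_1(k)\ge\dots\ge u_m(k)=0 .
\]
Since $K$ respects $\beta$ we have
\[
R_w(k)\le\beta_k(R_w(k-1))=S_k(u_w(k-1)),
\]
and so $u_w(k)\le u_w(k-1)$. Hence the guess
\[
a(u,k):=\#\{w\in\{0,\dots,m\}: u<u_w(k)\}
\]
is non-increasing in $k$. The integral of $s_k$ over $\{u:a(u,k)>w\}$ is $R_w(k)$. So in each row $k$ the guess $a(u,k)$ is distributed as the guess made from $K$, and
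\begin{equation}\label{e:couple}
Y(K)=\int\sum_kc\big(a(u,k),k\big)\,s_k(u)\,du .
\end{equation}

It remains to remove the dependence of the guess on $k$. We claim that for any guesses $a_0\ge\dots\ge a_N$ there is a single guess $b$ with $c(b,k)\le c(a_k,k)$ for all $k$.

Start with $b=a_0$, and suppose that some $b\in\{a_0,\dots,a_{k-1}\}$ works for the rows before $k$. If $c(b,k)\le c(a_k,k)$, keep it. Otherwise $a_k<b$, and the rising vector $c(a_k,\cdot)-c(b,\cdot)$ is negative at $k$. It is therefore non-positive on all earlier rows, and we may replace $b$ by $a_k$. This proves the claim.

By the claim the integrand in (\ref{e:couple}) is at least $Y(s(u))$, whose integral is $Y(\Gamma(\beta))$.
\end{IEEEproof}

\subsection{The best way to finish a budget}\label{s:completion}

Fix $\alpha=e^{-\eps}$. The \emph{private columns} form the convex cone
\[
C:=\{f:\ \alpha f(k-1)\le f(k)\le f(k-1)/\alpha\ \text{ for all }k\}.
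\]
A \emph{splitting} of $f\in C$ is a matrix with total $f$ whose columns all lie in $C$. If the party's past messages have likelihood $f$, a splitting describes one further message that keeps him within his budget: on input $k$ he names column $g$ with probability $g(k)/f(k)$.

\begin{definition}
The \emph{completion} of $f\in C$ is $\Gamma(f):=\Gamma(\beta^f)$, where
\begin{equation}\label{e:beta}
\beta^f_k(v):=\min\big\{\,v/\alpha,\ \ f(k)-\alpha\,(f(k-1)-v)\,\big\}.
\end{equation}
\end{definition}

Because $f\in C$ we have $\beta_k^f(0)=0$ and $\beta_k^f(f(k-1))=f(k)$. So $\beta^f$ is indeed a piecewise-linear frontier for $f$.

\begin{theorem}\label{t:completion}\textbf{(completions are universally optimal)}
Let $f\in C$. Then $\Gamma(f)$ is a splitting of $f$, and every splitting of $f$ respects $\beta^f$. Hence $\Gamma(f)$ has the least loss of all splittings of $f$, for every legal table. Moreover $\Gamma(\one)$ is the truncated Geometric mechanism.
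\end{theorem}
\begin{IEEEproof}
The slopes in (\ref{e:beta}) are $1/\alpha$ and $\alpha$, so the columns of $\Gamma(f)$ lie in $C$ by Lem.~\ref{l:glue}(i). If $R$ is the mass of a test on any splitting of $f$, then $R$ and $f-R$ lie in $C\cup\{0\}$. Therefore
\begin{align*}
R(k)&\le R(k-1)/\alpha,\\
f(k)-R(k)&\ge\alpha\,\big(f(k-1)-R(k-1)\big),
\end{align*}
which together say that $R(k)\le\beta^f_k(R(k-1))$. Optimality now follows from Lem.~\ref{l:glue}(ii).

For $f=\one$ each $\beta^f_k$ has its corner at $\alpha/(1+\alpha)$, which $S_{k-1}$ reaches at $u=\alpha^k/(1+\alpha)$. These $N$ points cut $[0,1]$ into intervals, which we number $y=0,\dots,N$ from the right. The length of interval $y$ is the truncated Geometric probability of output $y$ on input $0$. Its column grows by factors $1/\alpha$ up to row $y$, and shrinks by factors $\alpha$ after that. So it is the Geometric mechanism's column $y$.
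\end{IEEEproof}

\subsubsection*{Example of a completion}
Let $N=2$ and $\alpha=\frac12$. Suppose the party has sent a message with likelihood $f=(\frac34,\frac12,\frac34)$, hinting that his input is not the middle one. Then
\[
\Gamma(f)=\frac1{12}\begin{bmatrix}1&4&4\\2&2&2\\4&4&1\end{bmatrix}.
\]
In the notation of \S\ref{s:example}, $f=(2T_0-T_1+2T_2)/6$. The negative coefficient shows that no post-processing of the Geometric mechanism could have produced this message. It has a universally optimal completion all the same.

\section{The Geometric protocol\\ against interaction}
\subsection{The value of finishing now}\label{s:potential}

Return to $n$ parties with discrete inputs, and let $C_i$ be party $i$'s cone of private columns. The observer's problem is summarised by the table
\[
c(w,k):=\E\big[\ell(w,z)\,\one_{x=k}\big],\qquad k=(k_1,\dots,k_n).
\]
Call a table \emph{party-wise legal} if, for every $i$ and all columns $(g_j)_{j\ne i}$, the one-party table
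\begin{equation}\label{e:contract}
(w,k_i)\ \mapsto\ \sum_{(k_j)_{j\ne i}}c(w,k)\prod_{j\ne i}g_j(k_j)
\end{equation}
is legal. This holds when $(\pi,\ell)$ is party-wise legal, and we assume it throughout this section. Define
\[
Y(f_1,\dots,f_n):=\min_w\sum_kc(w,k)\prod_if_i(k_i).
\]
For matrices, let $Y(K_1,\dots,K_n)$ be the sum of $Y(g_1,\dots,g_n)$ over all choices of columns $g_i\in K_i$.

\begin{lemma}\label{l:replace}
If $K_i$ respects $\beta$, then replacing $K_i$ by $\Gamma(\beta)$ does not increase $Y(K_1,\dots,K_n)$.
\end{lemma}
\begin{IEEEproof}
For each choice of the other parties' columns, apply Lem.~\ref{l:glue}(ii) to the table (\ref{e:contract}). Then sum, or integrate, over those choices.
\end{IEEEproof}

For $f_i\in C_i$ define
\[
V(f_1,\dots,f_n):=Y\big(\Gamma(f_1),\dots,\Gamma(f_n)\big).
\]
This function is Borel, being an integral of Borel functions. It is bounded on bounded sets, because $|V|\le\sum_k\max_w|c(w,k)|\prod_if_i(k_i)$.

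\begin{lemma}\label{l:V}
(i) $V(\one,\dots,\one)$ is the expected loss of $G$.

(ii) $V\le Y$.

(iii) $V$ is convex in each argument separately.
\end{lemma}
\begin{IEEEproof}
(i) is the last statement of Thm.~\ref{t:completion}.

(ii) Let $w$ attain $Y(f_1,\dots,f_n)$. If we use this $w$ for every choice of columns from the completions, the losses add up to $Y(f_1,\dots,f_n)$. The best guesses do no worse.

(iii) Fix all arguments but the $i$th, and write $v(f)$ for the resulting function on $C_i$. Since $\Gamma(\lambda f)=\lambda\Gamma(f)$, we have $v(\lambda f)=\lambda v(f)$ for $\lambda>0$. Now place $\Gamma(f)$ and $\Gamma(f')$ side by side. The result is a splitting of $f+f'$, and against the other parties' completions its loss is $v(f)+v(f')$. By Thm.~\ref{t:completion} it respects $\beta^{f+f'}$. So Lem.~\ref{l:replace} gives $v(f+f')\le v(f)+v(f')$.
\end{IEEEproof}

\subsection{Following a conversation}\label{s:discrete}

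Let $P$ be an $\eps$-DP protocol on discrete inputs, and let $P_t(x)$ be the law of its first $t$ messages. By (\ref{e:dp}) the laws for different $x$ have the same null sets. We use $Q:=P(0,\dots,0)$ as a reference, with marginals $Q_t$. Let $ke_i$ denote the input that is $k$ for party $i$ and $0$ for the others, and define random vectors $f_i^t$ by
\[
f_i^t(k):=\frac{dP_t(ke_i)}{dQ_t}.
\]
By (\ref{e:dp}), $f_i^t\in C_i$ almost surely. Also $f_i^t(0)=1$, so these vectors are uniformly bounded. Being likelihood ratios, they form a martingale under $Q$, starting from $f_i^0=\one$.

The following factorisation is standard.

\begin{lemma}\label{l:factor}
Almost surely, $f_j^t=f_j^{t-1}$ unless $j$ speaks in round $t$, and
\[
\frac{dP_t(x)}{dQ_t}=\prod_if_i^t(x_i).
\]
\end{lemma}
\begin{IEEEproof}
Let $i$ speak in round $t$, drawing his message from $\kappa(\cdot\mid x_i,h)$ after history $h$. For $j\neq i$ this kernel is the same on inputs $ke_j$ and $0$, so $f_j^t=f_j^{t-1}$.

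Comparing the inputs $ke_i$ and $0$ shows that, for almost every $h$, the measure $\kappa(\cdot\mid k,h)$ has density $f_i^t(k)/f_i^{t-1}(k)$ with respect to $\kappa(\cdot\mid0,h)$. The kernel does not depend on the other inputs, so the product formula follows by induction on $t$.
\end{IEEEproof}

\begin{theorem}\label{t:discrete}
For every party-wise legal table, the expected loss of $G$ is at most that of $P$.
\end{theorem}
\begin{IEEEproof}
Write $f^t=(f_1^t,\dots,f_n^t)$. Given the first $t-1$ messages, only the speaker's component of $f^t$ is random, and its mean is its previous value. So Lem.~\ref{l:V}(iii) and Jensen's inequality give $\E_QV(f^t)\ge\E_QV(f^{t-1})$. Hence for every $t$
\begin{align*}
&\E_Q\min_w\sum_kc(w,k)\frac{dP_t(k)}{dQ_t}\\
=\ &\E_Q\,Y(f^t)&&\text{Lem.~\ref{l:factor}}\\
\ge\ &\E_Q\,V(f^t)&&\text{Lem.~\ref{l:V}(ii)}\\
\ge\ &V(\one,\dots,\one)&&\text{Jensen, $t$ times.}
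\end{align*}
The last line is the loss of $G$. By martingale convergence $dP_t(k)/dQ_t\to dP(k)/dQ$ in $L^1(Q)$, so the first line tends to the loss of $P$.
\end{IEEEproof}

\section{Recognising legal problems}\label{s:families}

We now prove Lem.~\ref{l:families}. Fix a party $i$ and weights $g_j$ for $j\ne i$. In (a) and (b) we use the usual order on $\W$, fix $w<w'$, and write $d=\ell(w,\cdot)-\ell(w',\cdot)$ and $D=D_{w,w'}$. Suppose for a contradiction that $A<B$ and $D(A)>0>D(B)$.

(a) We use the FKG inequality in the form given by Karlin and Rinott \cite{KR}: under an affiliated probability measure, any two bounded non-decreasing functions have non-negative covariance. By truncation, one of the two need only be integrable.

Multiply $\pi$ by $\one_{x_i\in A\cup B}\prod_{j\ne i}g_j(x_j)$ and normalise. The result $\rho$ is affiliated, because each new factor depends on one coordinate only. Apply the inequality to $d$ and to the indicator that $x_i$ exceeds every point of $A$. It gives
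\[
\E_\rho[d\mid x_i\in B]\ge\E_\rho[d\mid x_i\in A].
\]
But the left side is negative and the right side is positive.

(b) Here $d\le0$ for $\theta\le(w+w')/2$, and $d\ge0$ for $\theta\ge(w+w')/2$. Let $\mu^+$ and $\mu^-$ be the positive and negative parts of the measure
\[
d(\theta)\prod_{j\ne i}\E[g_j(x_j)\mid\theta]\ \pi(d\theta).
\]
Then $\mu^-$ lives to the left of $\mu^+$. Put $a^\pm=\int p_{i,\theta}(A)\,d\mu^\pm$ and $b^\pm=\int p_{i,\theta}(B)\,d\mu^\pm$. Integrating the likelihood-ratio inequality against $\mu^-\otimes\mu^+$ gives $a^-b^+\ge a^+b^-$. But $D(A)>0>D(B)$ says that $a^+>a^-\ge0$ and $b^->b^+\ge0$, so $a^+b^->a^-b^+$.

(c) Average $h_w\prod_{j\ne i}g_j$ over the other inputs, obtaining an affine function $a_w+b_wx_i$. Order $\W$ by non-increasing $b_w$. For $w<w'$ the density of $D_{w,w'}$, with respect to the law of $x_i$, is then affine and non-decreasing.

(d) Let $c'$ be the table (\ref{e:contract}), and order $\W$ by non-decreasing $c'(w,0)-c'(w,1)$. Then $D_{w,w'}(\{0\})\le D_{w,w'}(\{1\})$ for $w<w'$. \hfill$\blacksquare$

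\section{Universal optimality\\ for the Laplace protocol}
\subsection{Proof of the main theorem}\label{s:limit}

The discrete case of Thm.~\ref{t:main} is Thm.~\ref{t:discrete}. For the continuous case we need one fact about limits. For finite $\W$ and any two mechanisms $M,M'$ with the same outputs,
\[
|\Loss{M}-\Loss{M'}|\le\E\big[\max_w|\ell(w,z)|\cdot\|M(x)-M'(x)\|_1\big],
\]
because this bound holds for each strategy. So, by dominated convergence, expected losses converge whenever the mechanisms converge in total variation at every input.

Take as a grid the multiples of $1/N$ in $\X_i\cap[-N,N]$. Let $\lfloor x_i\rfloor_N$ be the largest grid point not exceeding $x_i$, or the least grid point if there is none. Put $P_N(x):=P(\lfloor x\rfloor_N)$, rounding each coordinate. By (\ref{e:dp}), $P_N(x)\to P(x)$ in total variation.

The loss of $P_N$ is the loss of $P$ on grid inputs, for the table
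\[
c_N(w,k):=\E\big[\ell(w,z)\,\one_{\lfloor x\rfloor_N=k}\big].
\]
This table is party-wise legal: in Def.~\ref{d:legal}, take step functions for the weights and cells of the grid for the sets $A<B$. If we number the grid points consecutively, $P$ becomes a discrete protocol with budgets $\eps_i/N$. So Thm.~\ref{t:discrete} gives
\begin{equation}\label{e:grid}
\Loss{G_N}\le\Loss{P_N},
\end{equation}
where in $G_N$ party $i$ publishes $\lfloor x_i\rfloor_N+J_i/N$, and $J_i$ is Geometric noise for the budget $\eps_i/N$.

Add to each output of $G_N$ independent noise, uniform on $(-\frac1{2N},\frac1{2N})$. Rounding undoes this, so the loss is unchanged. Party $i$'s output now has density
\[
N\tanh\Big(\frac{\eps_i}{2N}\Big)\exp\big(-\eps_i\,\big|y_N-\lfloor x_i\rfloor_N\big|\big)
\]
at $y$, where $y_N$ is the multiple of $1/N$ nearest to $y$. This tends to $(\eps_i/2)e^{-\eps_i|y-x_i|}$. By Scheff\'e's lemma the modified $G_N(x)$ tends to $L(x)$ in total variation. Letting $N\to\infty$ in (\ref{e:grid}) proves Thm.~\ref{t:main}. \hfill$\blacksquare$

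\subsection{Consequences}

Each class in Lem.~\ref{l:families} is closed under conditioning on some of the inputs. So the same protocol is also optimal for each party, or coalition, that combines the transcript with its own inputs.

Taking $n=1$ and $x_1=\theta$ in Lem.~\ref{l:families}(b) answers the question left open in \cite{FMM}.

\begin{corollary}
On $[0,1]$ the Laplace mechanism is optimal among $\eps$-DP mechanisms for every prior and every integrable loss $m(|w-x|,x)$ with $m$ non-decreasing in its first argument.
\end{corollary}

For a hidden parameter the prior can be dispensed with. Recall that the \emph{risk} of a strategy at $\theta$ is its expected loss given $\theta$.

\begin{corollary}\label{c:risk}
In the setting of Lem.~\ref{l:families}(b), let $\W$ be compact and $\ell$ continuous in $w$. For every $\eps$-DP protocol and every strategy, there is a randomised strategy for $L$ (for $G$, in the discrete case) whose risk is no larger at any $\theta$.
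\end{corollary}
\begin{IEEEproof}
We use a standard fact \cite{Str}. For a dominated experiment, a compact metric set of guesses and a loss continuous in the guess, the risk functions of randomised strategies form a convex set that is compact under pointwise convergence.

By compactness it suffices to treat finitely many values of $\theta$. If no strategy for $L$ (or $G$) did as well on all of them, a separating hyperplane would give a prior on those values under which the given protocol is strictly better. This contradicts Thm.~\ref{t:main}. (By uniform continuity, restricting to finitely many guesses changes neither infimum.)
\end{IEEEproof}

For binary records the result holds under ordinary record-level privacy, with no restriction to oblivious protocols.

\begin{corollary}
Let site $i$ hold $N_i$ bits, all independent and equal to $1$ with probability $\theta$. Consider all protocols whose transcript is $\eps_i$-differentially private in each bit of site $i$. Among them, publishing each site's count once with Geometric noise is optimal for every prior on $\theta$ and every loss as in Lem.~\ref{l:families}(b). The conclusion of Cor.~\ref{c:risk} holds too, under its hypotheses on the loss.
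\end{corollary}
\begin{IEEEproof}
We symmetrise, as is done for one curator in \cite{SY}. A site with count $k$ privately draws a uniform permutation, applies it to the string $1^k0^{N_i-k}$, and runs the given protocol on the result. This preserves the joint law of $\theta$ and the transcript. For fixed permutations, adjacent counts give strings that differ in one bit, so the new protocol satisfies (\ref{e:dp}). Binomial laws have monotone likelihood ratios, so Thm.~\ref{t:main} and Cor.~\ref{c:risk} apply.
\end{IEEEproof}

\section{Necessity of legality;\\ other noise}
\subsection{An exact condition for two guesses}

Optimality for one party holds ``for all priors''. The analogue for a given dependence between the inputs is ``for all \emph{reweightings} of $\pi$'', meaning all priors proportional to $\pi\cdot\prod_jg_j(x_j)$ for weights $g_j$. These are the beliefs of observers who have separate side information about each party.

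\begin{theorem}\label{t:converse}
Let $\X_i=[0,1]$ and $\W=\{0,1\}$, and fix any budgets. Then $L$ is optimal among $\eps$-DP protocols for $\ell$ and every reweighting of $\pi$ if and only if $(\pi,\ell)$ is party-wise legal.
\end{theorem}
\begin{IEEEproof}
Multiplying a signed measure by a weight preserves its Hahn decomposition, and so preserves being rising. Thus reweighting preserves party-wise legality, and ``if'' follows from Thm.~\ref{t:main}.

For ``only if'', suppose that for some $i$ and weights $g_j$ neither $D=D_{0,1}$ nor $-D$ is rising.

\emph{Three alternating points.} Let $H$ be a Hahn set, carrying $D^+$ while its complement carries $D^-$. Call the points of $H\cap\operatorname{supp}D^+$ positive, and those of $\operatorname{supp}D^-\setminus H$ negative. By assumption there are positive $p,p'$ and negative $q,q'$ with $p<q$ and $q'<p'$. Either $p<q'<p'$ or $q'<p<q$. After exchanging the guesses if necessary, we have $a<b<a'$ with $a,a'$ positive and $b$ negative.

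\emph{A better mechanism for party $i$.} Let $F$ be the distribution function of his Laplace noise. Let him send one bit, equal to $1$ with probability $\varphi^*(x):=F(|x-b|)$. This is $\eps_i$-DP, being a post-processing of the Laplace mechanism applied to $|x-b|$.

Let $\varphi(x)$ be the acceptance probability of any test of his Laplace output $y$. We cannot have all of
\begin{equation}\label{e:three}
\varphi(a)\ge\varphi^*(a),\quad\varphi(b)\le\tfrac12,\quad\varphi(a')\ge\varphi^*(a').
\end{equation}
Indeed, the likelihood ratio of $a'$ to $b$ takes its minimum value exactly on $y\le b$. The test ``$y>b$'' meets the last two conditions with equality. So by the Neyman--Pearson lemma those two conditions force acceptance of almost all $y>b$. Likewise the first two force acceptance of almost all $y<b$. Then $\varphi(b)=1$, a contradiction.

The triples $(\varphi(a),\varphi(b),\varphi(a'))$ form a compact convex set. Separating it from the region (\ref{e:three}) gives $\lambda_1,\lambda_2,\lambda_3\ge0$ such that $D^*=\lambda_1\delta_a-\lambda_2\delta_b+\lambda_3\delta_{a'}$ satisfies
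\begin{equation}\label{e:strict}
\int\varphi^*\,dD^*>\sup_\varphi\int\varphi\,dD^*.
\end{equation}
Let $I_a,I_b,I_{a'}$ be intervals of radius $\eta$ about the three points, and define the weight
\[
h:=\eta+\lambda_1\frac{\one_{I_a\cap H}}{D^+(I_a)}+\lambda_2\frac{\one_{I_b\setminus H}}{D^-(I_b)}+\lambda_3\frac{\one_{I_{a'}\cap H}}{D^+(I_{a'})}.
\]
The functions $\varphi$ and $\varphi^*$ are all $\eps_i$-Lipschitz with values in $[0,1]$. So for small $\eta$, (\ref{e:strict}) still holds with $hD$ in place of $D^*$.

\emph{A better protocol.} Reweight $\pi$ by $h(x_i)\prod_{j\ne i}g_j(x_j)e^{\eps_jx_j}$. Let the parties other than $i$ publish their truncated Laplace outputs first. If these are all $0$, party $i$ sends the bit above. Otherwise he too uses the Laplace mechanism. This protocol is $\eps$-DP.

The event that the other outputs are all $0$ has likelihood $\prod_{j\ne i}\frac12e^{-\eps_jx_j}$. On it, guessing $1$ with probability $\varphi(x_i)$ contributes a loss equal to a constant minus a fixed positive multiple of $\int\varphi h\,dD$. So the new protocol is strictly better than $L$ on that event, and as good elsewhere.
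\end{IEEEproof}

In particular, affiliation is the right hypothesis in Lem.~\ref{l:families}(a).

\begin{corollary}
Let $\pi$ be a strictly positive prior on a finite product grid in $[0,1]^n$, with at least three points on each axis. Then $L$ is optimal for all reweightings of $\pi$ and all losses of the kind in Lem.~\ref{l:families}(a) if and only if $\pi$ is affiliated.
\end{corollary}
\begin{IEEEproof}
Reweighting preserves affiliation, which gives ``if''. For the converse, number the points of each axis consecutively. If $\pi$ is not affiliated, some mixed second difference of $\log\pi$ is negative, say at $x_i\in\{k,k+1\}$ and $x_j\in\{l,l+1\}$ with the other coordinates fixed.

Choose weights on the coordinates other than $i$ that nearly concentrate on those values. Under them, $\Pr(x_j>l\mid x_i)$ is above some level $\gamma\in(0,1)$ at $x_i=k$, and below it at $x_i=k+1$. Take $\ell(1,\cdot)=0$ and the non-decreasing function
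\[
\ell(0,x)=\one_{x_j>l}-\gamma+\one_{x_i>k+1}-\one_{x_i<k}.
\]
The signs of $D_{0,1}$ at $k-1,k,k+1,k+2$ are $-,+,-,+$, and at least three consecutive ones of these points exist. So the problem is not party-wise legal, and Thm.~\ref{t:converse} applies.
\end{IEEEproof}

\subsection{Gaussian and other log-concave noise}

Let $M_i$ add to $x_i$ independent noise with a positive log-concave density, and let $M$ be the protocol in which every party does so. For $x<x'$, let $B^i_{x,x'}(v)$ be the greatest acceptance probability under $M_i(x')$ of a test accepted with probability $v$ under $M_i(x)$. Likelihood ratios are monotone, so the best tests accept half-lines $(y,\infty)$. Each $B^i_{x,x'}$ is an increasing concave bijection of $[0,1]$.

Call a protocol \emph{$M$-private} if the following holds for each $i$ and all $x<x'$, however the other parties choose their messages. Any test of the transcript accepted with probability $v$ when $x_i=x$ is accepted with probability at most $B^i_{x,x'}(v)$ when $x_i=x'$. For Gaussian noise this is interactive Gaussian differential privacy \cite{DRS,VZ}, with parameter proportional to $|x-x'|$.

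\begin{theorem}\label{t:noise}
Let $P$ be an $M$-private protocol with finitely many rounds and finite message sets. If $(\pi,\ell)$ is party-wise legal, then $\Loss{M}\le\Loss{P}$.
\end{theorem}
\begin{IEEEproof}
Both $M(x)$ and, by privacy, $P(x)$ are continuous in total variation. So as in \S\ref{s:limit} we may assume that the inputs lie on finite grids, indexed by $k$.

For a history $h$, let $f_{i,h}(k)$ be the product of the probabilities of party $i$'s messages in $h$, on input $k$. The loss of $P$ is the sum of $Y(f_{1,h},\dots,f_{n,h})$ over complete histories. We may assume that every $f_{i,h}$ is strictly positive. To arrange this, let each party, with probability $\eta$, send uniformly random messages throughout. That preserves $M$-privacy, since each $B^i_{x,x'}$ is concave and lies above the diagonal, and it changes the loss by $O(\eta)$.

For each $i$ and $k\ge1$ define convex polygons $Z_h$, working backwards from the complete histories.
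\begin{itemize}
\item If $h$ is complete, $Z_h$ is the segment from $(0,0)$ to $(f_{i,h}(k-1),f_{i,h}(k))$.
\item If $i$ speaks next, $Z_h$ is the Minkowski sum of the $Z_{h'}$ over the one-message extensions $h'$ of $h$.
\item Otherwise $Z_h$ is the convex hull of their union.
\end{itemize}
Let $\beta_{i,h}$ be the list, over $k$, of the upper boundaries of these polygons.

To see that this is a frontier for $f_{i,h}$, choose $\alpha$ so small that all the $f_{i,h}$ are private columns. By induction $Z_h$ contains $(0,0)$ and $(f_{i,h}(k-1),f_{i,h}(k))$, lies in the rectangle they span, and lies below (\ref{e:beta}) for $f=f_{i,h}$. So its concave upper boundary starts at $0$ and attains its maximum only at the right-hand end. It is therefore an increasing bijection.

Put $V(h):=Y(\Gamma(\beta_{1,h}),\dots,\Gamma(\beta_{n,h}))$. For complete $h$ this equals $Y(f_{1,h},\dots,f_{n,h})$. We claim that for every other $h$
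\[
V(h)\le\sum_{h'}V(h').
\]
Let $i$ speak next. For $j\ne i$ we have $f_{j,h'}=f_{j,h}$ and $\beta_{j,h'}\le\beta_{j,h}$. So by Lem.~\ref{l:replace} we may replace each $\Gamma(\beta_{j,h'})$ by $\Gamma(\beta_{j,h})$ without increasing the sum. The other parties' matrices are now the same for all $h'$. The matrices $\Gamma(\beta_{i,h'})$, placed side by side, have total $f_{i,h}$ and respect $\beta_{i,h}$, because $Z_h$ is a Minkowski sum. One more use of Lem.~\ref{l:replace} proves the claim.

Hence the loss of $P$ is at least $V(\varnothing)$, the value at the empty history. By construction, $Z_\varnothing$ is the convex hull of the pairs of acceptance probabilities that the other parties can produce against party $i$. By $M$-privacy, $\Gamma(\beta_{i,\varnothing})$ therefore respects the frontier $B^i$ formed by the $B^i_{x,x'}$ for adjacent grid points. Applying Lem.~\ref{l:replace} to each party in turn gives
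\[
V(\varnothing)\ge Y\big(\Gamma(B^1),\dots,\Gamma(B^n)\big).
\]
Finally, $\Gamma(B^i)$ is $M_i$ with its outputs relabelled. If $u$ is the probability of $(y,\infty)$ at the first grid point, then $S_k(u)$ is its probability at grid point $k$.
\end{IEEEproof}

\section{Related work}

Universal optimality for one curator is due to Ghosh et al.\ \cite{GRS} for counts and to Fernandes et al.\ \cite{FMM} for real numbers. Our setting and our passage to the continuum come from the latter. Gupte and Sundararajan \cite{GS} treat minimax observers. Schmutte and Yoder \cite{SY} extend the discrete result to single-crossing and more general monotone problems, so the case $n=1$ of Thm.~\ref{t:discrete} is essentially theirs. The Laplace mechanism is also known to be optimal for mean squared error among additive mechanisms \cite{KHP}, and for a single user who is offered several results \cite{Goel}.

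For a trusted curator with several numbers, the picture is negative. Brenner and Nissim \cite{BN} show that no universally optimal mechanism exists when the graph of adjacent query results has a cycle, as a grid does. See \cite{FMPD} for general metrics. There is no conflict with Thm.~\ref{t:main}, whose competitors are protocols. A curator can be much more accurate than any protocol \cite{MMPRTV}.

The closest result to ours is that of Kairouz et al.\ \cite{KOV} for one bit per party, which followed that of Goyal et al.\ \cite{GMPS} for two-party AND and XOR. Its average-case form is Thm.~\ref{t:main} with Lem.~\ref{l:families}(d). For larger inputs, the results we know of compare interactive and non-interactive protocols up to constant factors or in rate. In that sense interaction does not help for simple hypothesis testing \cite{JMNR} or for distribution estimation \cite{LCH} under ordinary local privacy, although it helps greatly for other tasks \cite{JMNR,JMR}.

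The concurrent composition theorems of Vadhan and Zhang \cite{VZ} and Lyu \cite{Lyu} say that interleaving private mechanisms gives no advantage in distinguishing \emph{two} inputs. The backward recursion in Thm.~\ref{t:noise} is adapted from their arguments. They simulate each mechanism from a non-interactive one, using a simulator that depends on the pair of inputs. A loss function involves many inputs at once, and Thm.~\ref{t:converse} shows that no common simulator need exist.

Three other ingredients have precedents. Lem.~\ref{l:glue}(ii) belongs to the theory of Lehmann \cite{Leh} and Quah and Strulovici \cite{QS}. Composing trade-off functions to build a mechanism is the idea behind Awan and Vadhan's canonical noise distributions \cite{AV}. Separately convex functions were used to bound conversations by Aumann and Hart \cite{AH} and by Ma and Ishwar \cite{MI}. What we add is the universally optimal completion of an arbitrary private column, and the fact that it supplies such a function whose initial value is attained in one round.

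\section{Conclusion}

When each party protects a number and the observer's problem is party-wise legal, the parties can do no better than to publish their numbers once with Laplace or Geometric noise. They need not know the query, the prior, the loss or one another's budgets. Exact lower bounds for interactive protocols thus reduce to calculations with independent additive noise.

The theorem has limits. It uses the linear order of each party's input, and so says nothing about ordinary local privacy on three or more mutually adjacent values. Our converse covers two guesses only; with more guesses we do not claim that party-wise legality is necessary. Finally, Thm.~\ref{t:noise} is proved for finite protocols, whereas Thm.~\ref{t:main} has no such restriction.

\end{document}
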